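# Checkpoints or Full Replay: The Memory Needed to Forecast a Temporally Shifting Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A periodically retrained model can be trained on a forecast of the next period's gradient. The forecast is computed by replaying past data, and reaching its accuracy $\nu$ takes about $\nu^{-2}$ stored examples. We ask whether checkpoints, sketches or any other summary can replace these examples. The answer is a dichotomy, decided by the roots of the forecaster's characteristic polynomial. Either redeploying an old checkpoint is already minimax optimal, or every near-optimal learner must carry as many bits as the whole replay buffer, up to logarithmic factors. Under a mild Diophantine condition, we locate the boundary for both test loss and local regret. The lower bound for test loss holds for smooth convex risks in polylogarithmic dimension, against learners that know the forecaster, see each day's distribution exactly, and have unlimited computation.

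## 1 Introduction

Recommendation models are retrained on a schedule, typically daily, and then serve a distribution that has already moved. A central design decision in such a pipeline is what to keep from one day to the next.

Ye et al. [2022] distinguish three approaches. *Sample-based* methods keep a reservoir of old examples. *Model-based* methods keep old checkpoints and distill or fuse them. Their own *optimizer-based* method, Future Gradient Descent (FGD), combines the gradients of recent days into a forecast of tomorrow's gradient. They bound its local regret by the error of this forecast. However, FGD evaluates old gradients at new parameters, so it needs the old data. Methods that extrapolate checkpoints avoid this cost, but in the study of Madaan et al. [2025] none of them consistently beat the most recent checkpoint. It is unclear whether better summaries are waiting to be found, or whether forecasting requires the data itself.

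We settle this question for linear gradient generators. Suppose that $\sum_{i=1}^b a_i\nabla r_{t-i}$ predicts the gradient of day $t$ within $\nu$. The best possible error is then of order $\nu$. The memory needed to attain it depends on the roots of $1-\sum_i a_iz^i$ on the unit circle.

| Roots on the unit circle | Example | Test loss | Local regret |
|---|---|---|---|
| Simple roots of unity | Any convex weights | Checkpoints | Checkpoints |
| Roots of unity, largest multiplicity two | Linear extrapolation | Checkpoints | Full replay |
| Anything else | Quadratic extrapolation; an irrational period | Full replay | Full replay |

"Checkpoints" means that it is optimal, up to a constant, to redeploy the model trained a fixed number of days ago. "Full replay" means that the learner needs the space of $\tilde\Omega(\nu^{-2})$ raw examples, however it encodes the past. Any polynomial saving in space then costs a polynomial factor in error. Irrational periods are subject to a Diophantine condition, which holds for all rational coefficients $a_i$.

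The lower bound is our main result. Its difficulty is that a predictable stream contains no large last-minute surprise, and a learner can cheaply forecast the gradient at any point that it names in advance. We show that it cannot find out early enough which points to name.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$, and $\|\cdot\|$ is the Euclidean norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $a$.

## 2 Problem and Background

**Temporal Domain Generalization.** Models lie in the unit ball $\Theta\subset\mathbb R^d$, and an example is a string $z\in\{0,1\}^E$. A loss $\ell(\theta,z)\ge0$ is *regular* if its gradient in $\theta$ is 1-Lipschitz and has norm at most 1. A *stream* is a sequence of distributions $(P_t)_{t\in\mathbb Z}$, with risks $r_t(\theta)=\mathbb E_{z\sim P_t}\ell(\theta,z)$. The model $\theta_t$ is chosen before $P_t$ is seen. We consider two problems for regular losses.

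* **(T) Test loss.** Every $r_t$ is convex, and the error is
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\Big[r_t(\theta_t)-\min_\Theta r_t\Big].$$
* **(L) Local regret** [Hazan et al., 2017]. Every $r_t$ has a stationary point in $\Theta$ but may be non-convex, and the error is
$$\Big(\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\nabla r_t(\theta_t)\|^2\Big)^{1/2}.$$

**Predictable Streams.** A *generator* is a vector $a\in\mathbb R^b$ with $\sum_ia_i=1$. Its forecast is $m(\theta;t)=\sum_{i=1}^ba_i\nabla r_{t-i}(\theta)$. A stream is *$\nu$-predictable*, where $0<\nu\le1/2$, if
$$\sup_{\theta\in\Theta}\|\nabla r_t(\theta)-m(\theta;t)\|\le\nu\qquad\text{for all }t.\tag{1}$$
In the notation of Ye et al. [2022], this gives $Q(T;m)\le\nu^2$. Their analysis of FGD takes $a$ in the probability simplex. We also allow negative weights, which are needed for extrapolation.

**Learners with Bounded Memory.** A *$B$-bit learner* knows $\ell$, $a$ and $\nu$. On day $t\ge1$ it receives a complete description of $P_t$. It then computes a model $\theta_{t+1}$ and a state $M_t\in\{0,1\}^B$ as an arbitrary randomized function of $(t,M_{t-1},P_t)$.

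Computation and memory within a day are unlimited. Everything used on a later day, including checkpoints, reservoirs and meta-networks, must fit in $M_t$. Lower bounds in this model also apply when the learner receives only a sample from $P_t$.

## 3 Method

Two simple learners turn out to be sufficient. Fix a $\nu$-net $\mathcal N\subset\Theta$ of size at most $(3/\nu)^d$. Both learners deploy arbitrary models until they have enough history.

**Algorithm 1: FGD with a Reservoir.**

1. On each day $s$, draw $K$ independent examples $z_{s,1},\dots,z_{s,K}$ from $P_s$. Keep them for $b$ days.
2. To train $\theta_t$, set $g_j(\theta)=\sum_ia_i\nabla\ell(\theta,z_{t-i,j})$ for $j\in[K]$.
3. For (T), run projected gradient descent from $0$ with step size $1/(\|a\|_1\sqrt K)$, using $g_j$ at step $j$. Deploy the average iterate.
4. For (L), deploy a minimizer of $\|\frac1K\sum_jg_j(\theta)\|$ over $\mathcal N$.

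**Algorithm 2: Checkpoint Reuse with Lag $q$.**

1. On each day $s$, find a minimizer of $r_s$ for (T), or a stationary point for (L). Store the nearest point $\hat\theta_s\in\mathcal N$ for $q$ days.
2. Deploy $\theta_t=\hat\theta_{t-q}$.

Algorithm 2 makes no forecast. With $q=1$ it is an idealized form of the Incremental Update baseline.

## 4 Theory

We first identify the optimal error, and then determine how much memory it requires. All proofs are in the appendix.

### 4.1 Regret of FGD with a Reservoir

**Proposition 1.** *On $\nu$-predictable streams, Algorithm 1 has error $O(\nu)$ using $O(E/\nu^2)$ bits for (T), and $O(Ed\log(1/\nu)/\nu^2)$ bits for (L). In both problems, every learner has worst-case error $\Omega(\nu)$, even with unlimited memory.*

The arguments are standard. The factor $\nu^{-2}$ is the usual cost of estimating a gradient by sampling.

### 4.2 When Checkpoints Suffice

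Let $A(z)=1-\sum_{i=1}^ba_iz^i$, so that $A(1)=0$. If all roots of $A$ on the unit circle are roots of unity, the *order* of $a$ is their largest multiplicity. Otherwise the order is $\infty$.

**Theorem 1.** *Suppose that $a$ has order at most 2 in problem (T), or order 1 in problem (L). Choose $q$ so that every root of $A$ on the unit circle satisfies $z^q=1$. Then Algorithm 2 has error $O(\nu)$ on every $\nu$-predictable stream, using $q\lceil d\log_2(3/\nu)\rceil$ bits.*

Every generator in the simplex has order 1. Indeed, if $|z|=1$ and $\sum_ia_iz^i=1$, then $z^i=1$ whenever $a_i>0$, and $zA'(z)=-\sum_iia_i\ne0$. Hence a fixed simplex generator improves on checkpoint reuse by at most a constant factor in the worst case. The constant depends on $a$ and may matter in practice.

For test loss, the same conclusion holds for linear extrapolation, $m=2\nabla r_{t-1}-\nabla r_{t-2}$. A stale model can be poor on individual days, but its first-order losses cancel in the time average.

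### 4.3 When Replay Is Necessary

If the order is infinite, we assume that some root $e^{\mathrm i\omega}$ of $A$ satisfies
$$|e^{\mathrm i\omega u}-1|\ge(2u)^{-C_1}\qquad\text{for some }C_1\text{ and all integers }u\ge1.\tag{2}$$
This holds for almost every $\omega$. By lower bounds for linear forms in logarithms [Baker, 1975, Theorem 3.1], it also holds whenever $e^{\mathrm i\omega}$ is algebraic and not a root of unity. It is therefore automatic when the $a_i$ are rational.

**Theorem 2.** *Suppose that $a$ has order at least 3 in problem (T), or order at least 2 in problem (L). There is a constant $C=C(a)$ with the following property. Let $\Lambda\ge1$, put $\Xi=\Lambda\log_2(E/\nu)$, and assume*
$$E\ge3\log_2(1/\nu),\qquad d\ge\Xi^C,\qquad\nu\le\Xi^{-C}.$$
*Then there is a regular loss for which every $B$-bit learner with*
$$B\le\frac{E}{\nu^2\,\Xi^C}$$
*has error greater than $\Lambda\nu$ on some $\nu$-predictable stream of that problem.*

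Theorems 1 and 2 cover complementary cases, and together they give the table in the introduction. The proof of Theorem 2 bounds the expected error on every day, so it also applies at finite horizons. We note three consequences, taking $E$ at most polynomial in $1/\nu$.

*The reservoir cannot be compressed.* Let $\Lambda$ be constant or polylogarithmic. Then error $\Lambda\nu$ requires $\tilde\Omega(E/\nu^2)$ bits, already in polylogarithmic dimension. This matches Proposition 1 in both the number of examples and their size.

*Model-based methods lose a polynomial factor.* Fix $\epsilon\in(0,1]$ and choose $\Lambda$ so that $\Xi^C=\nu^{-\epsilon}$. A learner with space for $\nu^{-2+\epsilon}$ examples then has error $\tilde\Omega(\nu^{1-\epsilon/C})$. We may take $E$ to be at least the size of a checkpoint. The bound therefore covers every way of training and combining that many checkpoints.

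*The transition is abrupt.* For $A(z)=(1-z)^p$, condition (1) bounds the $p$-th time difference of the gradient. For $p\le2$, training on the latest day alone gives optimal test loss. For every $p\ge3$, optimal test loss requires full replay.

### 4.4 The Hard Stream

Each day $k$ has a secret path in a binary tree. The path defines a convex function whose near-minimizers reveal its endpoint. This function is planted in a table of about $E/\nu^2$ numbers, of which each example gives a weak noisy view.

To keep the stream predictable, the secret fades in over $R$ days and reaches amplitude about $R\nu$. Meanwhile it is covered by a much larger random mask, which vanishes on day $k$. Removing the mask from an entry requires its values on more than one day. A learner with too little memory can therefore follow only logarithmically many edges of the path per day.

We make the path $\tilde O(R)$ edges long. Missing its endpoint then costs about $R\nu/\sqrt R$, which is much larger than $\nu$. The roots of $A$ determine whether a suitable mask can itself be predictable.

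## 5 Related Work

**Learning under Drift.** Variation budgets and adaptive windows are studied by Besbes et al. [2015] and Huang and Wang [2023], and weighted risk minimization by Brock and Nagler [2026]. Freund and Mansour [1997] exploit persistent drift, and Jia et al. [2023] show that second-order smoothness helps in bandits. These works bound statistical error. The recent preprint *Drift, Computation, and Prediction* relates error to the retained window and the optimization budget, with a lower bound for nonnegative weightings of past batches. Theorem 2 allows arbitrary encodings of the past.

**Continual Learning.** Knoblauch et al. [2020] and Chen et al. [2022] show that preserving performance on past tasks requires large memory. The latter is the closest precedent for a bound that scales with the size of an example. There, a later task can make unforeseen parts of the past relevant. Our learner is never tested on the past, and it knows an accurate formula for the future.

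**Memory-Bounded Learning and Optimization.** Known tradeoffs combine limited memory with few samples [Raz, 2016; Dagan and Shamir, 2018; Brown et al., 2022] or few gradient queries [Marsden et al., 2022; Menart et al., 2026]. Both resources are unlimited within a day in our model, so a stationary problem would need no memory at all.

**Techniques.** We use the hard function of Nemirovski [1994], smoothed locally in the spirit of Guzmán and Nemirovski [2015]. The hidden path is a form of pointer chasing [Nisan and Wigderson, 1993], analyzed by a hybrid argument like that of Bennett et al. [1997]. Splitting a large shift into unit steps follows Bar-Yossef et al. [2004], and our examples form a random access code [Ambainis et al., 2002]. The new ingredients are the masked stream and its analysis. They are needed because the inputs of different days nearly determine one another, whereas the usual pointer-chasing bounds assume independent inputs.

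## 6 Conclusion

For linearly predictable drift, one of two simple designs is sufficient for the optimal rate: reuse a checkpoint, or replay the data through a gradient forecast. Outside the cases where the first is optimal, the memory of the second is necessary up to logarithmic factors.

Several questions remain. We have not optimized $C$, so the exact tradeoff for errors far above $\nu$ is open. For local regret, our bounds match only in polylogarithmic dimension. Finally, the hard losses are constructed for the proof, and in (T) the risks are convex while the individual losses are not. Particular models, such as logistic regression, may admit smaller summaries.

---

# Appendix

**Extra Notation.** Write $A(z)=\sum_{j=0}^bA_jz^j$. For a sequence $x$, let $(Ax)(u)=\sum_jA_jx(u-j)$. For a function $f$ on a unit ball, $\|f\|_*$ is the largest of $\sup|f|$, $\sup\|\nabla f\|$ and the Lipschitz constant of $\nabla f$. The indicator vector of a set $I$ is $1_I$, and TV is total variation distance.

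## A Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** For (T), the iterates $\theta^j$ satisfy the online gradient descent bound
$$\frac1K\sum_j\langle g_j(\theta^j),\theta^j-\theta\rangle\le\frac{\|a\|_1}{\sqrt K}\qquad\text{for all }\theta\in\Theta.$$
The examples in $g_j$ are independent of $\theta^j$, so $g_j(\theta^j)$ has conditional mean $m(\theta^j;t)$. By (1) and convexity, the expected excess risk is at most $\|a\|_1/\sqrt K+2\nu$. Take $K=\lceil\nu^{-2}\rceil$.

For (L), let $\Delta=\max_{\theta\in\mathcal N}\|\frac1K\sum_jg_j(\theta)-m(\theta;t)\|$. At a fixed $\theta$, this norm has mean at most $\|a\|_1/\sqrt K$. McDiarmid's inequality and a union bound give $\mathbb E\Delta^2=O(d\log(1/\nu)/K)$. Some net point has $\|\nabla r_t\|\le\nu$, so $\|\nabla r_t(\theta_t)\|\le3\nu+2\Delta$. Take $K=\lceil d\log(1/\nu)/\nu^2\rceil$.

For the lower bound, let an example encode a sign $z$ with mean $\pm\nu/(1+\|a\|_1)$, where the sign of the mean is drawn independently each day. With $x$ the first coordinate of $\theta$, use $\ell=1+zx$ for (T) and $\ell=1+x^2/4+zx/2$ for (L). These streams satisfy (1). Since $\theta_t$ is independent of the sign drawn on day $t$, the error is $\Omega(\nu)$. ∎

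**Proof of Theorem 1.** Let $p=2$ for (T) and $p=1$ for (L). The rational function $(1-z^q)^p/A(z)$ has no pole on the unit circle, so its Laurent coefficients there are absolutely summable. For a bounded two-sided sequence $x$, convolving $Ax$ with these coefficients gives the $p$-th difference of $x$ at lag $q$. This difference is therefore $O(\sup_u\|(Ax)(u)\|)$.

For (L), we obtain $\|\nabla r_t(\theta)-\nabla r_{t-q}(\theta)\|=O(\nu)$ for all $\theta$. Since $\|\nabla r_{t-q}(\hat\theta_{t-q})\|\le\nu$, the claim follows.

For (T), put $\bar r_t=r_t-r_t(0)$ and $V_t=\min_\Theta\bar r_t\in[-1,0]$. Integrating (1) along a segment from $0$ gives $|A\bar r|\le\nu$ on $\Theta$. Hence
$$\bar r_t(\hat\theta_{t-q})\le2\bar r_{t-q}(\hat\theta_{t-q})-\bar r_{t-2q}(\hat\theta_{t-q})+O(\nu)\le2V_{t-q}-V_{t-2q}+O(\nu).$$
Subtract $V_t$ and sum over $t\le T$. The $V$ terms telescope, leaving $O(q+T\nu)$. ∎

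## B Lemmas for Theorem 2

### B.1 Storing a Convex Function in a Table

Fix integers $L$, $\Gamma$ and $N=2^n\ge\Gamma$. A *table* is a vector indexed by $\mathcal I=[L]\times[\Gamma]\times\mathbb F_N$. A *row* consists of the $N$ entries with given first two indices.

A *node* is a binary string $v$ of length $|v|\in[L]$. Deleting its last bit gives $v^-$. A *leaf* is a node of length $L$. Pad $v$ on the left with zeros and cut it into $n$-bit words. Let $h_v$ be the polynomial over $\mathbb F_N$ with these words as coefficients, the last word being the constant term. Fix distinct $\zeta_1,\dots,\zeta_\Gamma\in\mathbb F_N$. The *addresses* of $v$ are the entries $(|v|,i,h_v(\zeta_i))$ for $i\in[\Gamma]$. They have two properties.

* **(H1)** Distinct nodes share fewer than $L$ addresses, since $\deg h_v<L$.
* **(H2)** If the last $n$ bits of $v$ are uniform given the other bits, each address is uniform in its row.

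For a leaf $S$, let $1_S$ indicate the addresses of all its nonempty prefixes.

**Lemma 1.** *For every $L\ge100$ there are integers $D,G\le L^{O(1)}$ such that the following holds with $\Gamma=1000GL^2$ and every $N=2^n\ge\Gamma$. Let $\mathbb B$ be the unit ball of $\mathbb R^{1+D}$. There are a convex function $f_0$ on $\mathbb B$ with $\|f_0\|_*\le10$, a linear map $w\mapsto\Phi[w]$ from real tables to functions on $\mathbb B$, and a list $\mathcal L(y)$ of at most $G$ leaves for each $y\in\mathbb B$, such that:*

*(a) $\|\Phi[w]\|_*\le G\|w\|_\infty$, and $\Phi[w]$ and its gradient vanish where $\|y\|\le1/5$.*

*(b) $\|\nabla\Phi[1_S]\|\le5$ for every leaf $S$.*

*(c) The function $f_S=f_0+\Phi[1_S]$ is convex, and its minimizer has norm at most $0.95$. If $S\notin\mathcal L(y)$, then $f_S(y)-\min f_S\ge1/(10\sqrt L)$.*

*Proof.* Put $\lambda=L^{-1/2}$ and $\tau=\lambda/(100L)$. Choose a unit vector $\eta_v\in\mathbb R^D$ for each node, with $|\langle\eta_v,\eta_{v'}\rangle|\le\tau^2/32$ for $v\ne v'$. Random sign vectors achieve this with $D=O(L/\tau^4)$.

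Write $y=(s,x)\in\mathbb R\times\mathbb R^D$. Call $v$ *heavy* at $y\in\mathbb B$ if $|\langle\eta_v,x\rangle|\ge\tau/4$. If $k$ nodes are heavy, summing their vectors with suitable signs gives $k\tau/4\le(k+k^2\tau^2/32)^{1/2}$. Thus $k\le32/\tau^2$. Let $\mathcal L(y)$ consist of the heavy leaves.

Define $g_\emptyset=0$ and
$$g_v(s,x)=\max\{g_{v^-}(s,x),\ 4s-2-\langle\eta_v,x\rangle-|v|\tau\}.$$
Let $\bar g_v(y)$ be the average of $g_v$ over the ball of radius $\tau/8$ around $y$. It is convex and $\sqrt{17}$-Lipschitz, its gradient is $O(D/\tau)$-Lipschitz, and $g_v\le\bar g_v\le g_v+\tau$. Put $\phi_v=\bar g_v-\bar g_{v^-}$.

If $|v|\ge2$ and neither $v$ nor $v^-$ is heavy at $y$, then $g_v=g_{v^-}$ within distance $\tau/4$ of $y$. So all but $2+96/\tau^2$ of the $\phi_v$ vanish in a neighborhood of any given point. Consequently, for some $G=L^{O(1)}$ with $G\ge32/\tau^2$,
$$\Big\|\sum_vc_v\phi_v\Big\|_*\le G\max_v|c_v|\qquad\text{for all real }c_v.$$

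Let $\Phi[w]=\sum_v\bar w_v\phi_v$, where $\bar w_v$ is the average of $w$ over the addresses of $v$. All $\bar g_v$ vanish near $\{\|y\|\le1/5\}$, so (a) holds.

For $w=1_S$, the prefixes of $S$ have $\bar w_v=1$. By (H1), all other nodes have $\bar w_v\le L/\Gamma$. The sum over prefixes telescopes, so
$$\|\Phi[1_S]-\bar g_S\|_*\le GL/\Gamma\le\lambda/1000.$$
This proves (b).

Set $f_0(s,x)=(s-3/4)^2-(4s-2)+2\lambda\|x\|^2$. It is $4\lambda$-strongly convex, so $f_S$ is convex. Let $\eta_1,\dots,\eta_L$ be the vectors of the prefixes of $S$. Then
$$f_S(s,x)\ge(s-3/4)^2+2\lambda\|x\|^2+\max_j\langle-\eta_j,x\rangle-0.011\lambda.\tag{3}$$
The vector $\bar\eta=\lambda\sum_j\eta_j$ has $\|\bar\eta\|^2\le1.001$ and $\langle\eta_j,\bar\eta\rangle\ge0.999\lambda$ for all $j$. Evaluating $f_S$ at $(3/4,\bar\eta/4)$ gives
$$\min f_S\le\Big(-\frac{0.999}4+\frac{1.001}8+0.002\Big)\lambda\le-0.12\lambda.$$
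If $S$ is not heavy at $y$, the term $j=L$ in (3) gives $f_S(y)\ge-0.02\lambda$. This proves the gap in (c).

Finally, the maximum in (3) is at least the average, which is at least $-1.001\lambda\|x\|$. The minimizer therefore satisfies
$$(s-3/4)^2+\lambda(2\|x\|^2-1.001\|x\|)\le-0.109\lambda.$$
Hence $\|x\|\le0.51$ and $(s-3/4)^2\le0.02\lambda\le0.002$, which give $\|y\|\le0.95$. ∎

### B.2 Following a Masked Path

Fix an integer $W\ge2$ and put $\varepsilon=L\Gamma W\sqrt{2B/N}$.

**Lemma 2.** *Let $X$ be uniform on $\mathbb Z_W^{\mathcal I}$, and let $M$ take at most $2^B$ values. Let $Z$ be uniform on $\{0,1\}^{\mathcal I}$ and independent of $(X,M)$. Write $\mu(y)$ for the law of $M$ given $X+Z=y$. Let the random set $I$ contain one entry from each of some fixed rows, each entry being marginally uniform in its row. Then, for every integer $c$ and for $Y$ uniform and independent of $I$,*
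$$\mathbb E\,\mathrm{TV}\big(\mu(Y),\mu(Y+c1_I)\big)\le\varepsilon.$$

*Proof.* The bits $Z_e$ remain independent and uniform given $X+Z$. So the mutual informations $\iota_e=\mathrm I(Z_e;M\mid X+Z)$, measured in nats, sum to at most $B$.

Let $\mu_e(y)$ be the law of $M$ given $X+Z=y$ and $Z_e=0$. The law given $X+Z=y$ and $Z_e=1$ is then $\mu_e(y-1_e)$. Hence $\mu(y)=\frac12(\mu_e(y)+\mu_e(y-1_e))$, and Pinsker's inequality gives
$$\mathbb E\,\mathrm{TV}\big(\mu_e(Y),\mu_e(Y-1_e)\big)\le\sqrt{2\iota_e}.$$
By convexity of TV and shift invariance of $Y$, the same bound holds with $\mu$ in place of $\mu_e$.

A shift by $c$ consists of fewer than $W$ unit shifts. For fixed $I$, the expected distance in the lemma is thus at most $W\sum_{e\in I}\sqrt{2\iota_e}$. The average of $\sqrt{2\iota_e}$ over a row is at most $\sqrt{2B/N}$, and there are $L\Gamma$ rows. ∎

A *mask walk* is a random walk $(U_t)$ on $\mathbb Z_W^{\mathcal I}$ with uniform marginals, whose increments are uniform on $\{0,1\}^{\mathcal I}$ and independent of the past.

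**Lemma 3.** *Let $L=(2R+1)\bar n$ with $\bar n\ge n$. Let $S$ be a uniform leaf, $(U_t)$ an independent mask walk, and $c_1,\dots,c_R$ integers. Let $M_0$ be a randomized function of $(U_t)_{t\le0}$. For $t\in[R]$, let $M_t$ be a randomized function of $M_{t-1}$ and $U_t+c_t1_S$. If every $M_t$ takes at most $2^B$ values, then*
$$\Pr(M_R=S)\le1/N+3R\varepsilon.$$

*Proof.* Define a reference process $M'_t$ by the same functions, except that step $t$ plants only the prefixes of $S$ of length at most $2t\bar n$. Then $M'_R$ is independent of the last $\bar n$ bits of $S$, so $\Pr(M'_R=S)\le1/N$.

Let $\Pi_t$ and $\Pi'_t$ be the laws of $(M_t,U_{t+1},S)$ and $(M'_t,U_{t+1},S)$. Step $t$ of the true process is a Markov kernel $\mathcal K_t$ with $\Pi_t=\mathcal K_t\Pi_{t-1}$. Kernels contract TV, and $\Pi_0=\Pi'_0$. It therefore suffices to show that $\mathrm{TV}(\mathcal K_t\Pi'_{t-1},\Pi'_t)\le3\varepsilon$.

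Put $j=2(t-1)\bar n$ and $c=c_t$, and condition on the first $j$ bits of $S$. The pair $(M'_{t-1},U_t)$ is independent of the remaining bits. Let $\mu(y)$ be the law of $M'_{t-1}$ given $U_t=y$. Lemma 2 applies to $\mu$, with $X=U_{t-1}$.

Split the support of $1_S$ into $I_0$, $I_1$ and $I_2$, according to whether the prefix length lies in $[1,j+\bar n]$, $(j+\bar n,j+2\bar n]$ or $(j+2\bar n,L]$. For $I'\in\{I_1,\ I_1\cup I_2\}$, consider the following experiment.

1. Draw the rest of $S$, an independent uniform table $X$, and $M\sim\mu(X-c1_{I_0}-c1_{I'})$.
2. Compute $M^+$ from $(M,X)$ by the function of step $t$.
3. Draw a fresh increment $Z$, and output $(M^+,\ X+Z-c1_{I_0}-c1_{I'},\ S)$.

The choice $I'=I_1$ produces $\Pi'_t$, and the choice $I'=I_1\cup I_2$ produces $\mathcal K_t\Pi'_{t-1}$.

Modify both experiments by drawing $M\sim\mu(X-c1_{I_0})$ instead. By (H2), each entry of $I'$ is uniform in its row. Lemma 2 shows that each output law moves by at most $\varepsilon$.

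Now condition on the first $j+\bar n$ bits of $S$, which determine $I_0$. In both modified experiments, $(X,M^+)$ has the same law and is independent of the rest of $S$. Let $\mu^+(y)$ be the law of $M^+$ given $X+Z=y$. In the output, the second coordinate $U$ is uniform and independent of $S$. Given $(U,S)$, the first coordinate has law $\mu^+(U+c1_{I_0}+c1_{I'})$.

The two choices of $I'$ thus differ by the shift $c1_{I_2}$. By (H2), each entry of $I_2$ is still uniform in its row. Lemma 2, applied to $\mu^+$, bounds the distance between the modified experiments by $\varepsilon$. The total is at most $3\varepsilon$. ∎

### B.3 Encoding a Table in Short Examples

**Lemma 4.** *Let $0<\beta\le1$, $E\ge\log_2(2/\beta^2)$ and $Q\le E/(4\beta^2\log_2(2/\beta^2))$. There is a map $\xi:\{0,1\}^E\to\{\pm1\}^Q$ such that every vector in $[-\beta,\beta]^Q$ is the mean of $\xi(z)$ under some distribution of $z$.*

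*Proof.* Let $g$ be a power of two in $(\beta^{-2}/2,\beta^{-2}]$. Expand $w\in[-\beta,\beta]^g$ in the rows of a Hadamard matrix of order $g$. The coefficients have Euclidean norm $\|w\|/\sqrt g$, so their $\ell_1$ norm is at most $\|w\|\le1$. Thus $w$ is a convex combination of the rows and their negatives.

Naming one signed row takes $\log_2(2g)$ bits. An example can name $\lfloor E/\log_2(2g)\rfloor$ signed rows, and their concatenation has length at least $Q$. ∎

### B.4 Predictable Scalar Sequences

**Lemma 5.** *Let $e^{\mathrm i\omega}$ be a root of $A$ of multiplicity at least $p$, and let $g^{(p-1)}$ be $K$-Lipschitz. For every $\omega_0$, the sequence $x(u)=g(u)\cos(\omega u+\omega_0)$ has $\|Ax\|_\infty=O(K)$. In particular, this bound holds for every $K$-Lipschitz sequence.*

*Proof.* Since $A$ is real, $\sum_jA_jj^ke^{-\mathrm i\omega j}=0$ for $0\le k<p$. Expand $g(u-j)$ around $u$ to degree $p-1$. The polynomial part contributes zero, and the remainder is $O(K)$. For the last claim, use the root $1$. ∎

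Let $\chi(x)=(1-x^2)_+^4$, which has three bounded derivatives.

**Lemma 6.** *Suppose that $a$ has order at least 3. For every integer $H\ge2$ there are an integer $F$ with $\max(b,H)\le F\le H^{O(1)}$ and a sequence $\kappa$, constant on $\{|u|\ge F\}$, such that*
$$\kappa(0)=0,\qquad H\le\kappa(u)\le F\ \text{ for }u\ne0,\qquad\|A\kappa\|_\infty=O(1).$$

*Proof.* If $e^{\mathrm i\omega}$ has multiplicity at least 3, take $\kappa(u)=H^3(1-\chi(u/H)\cos\omega u)$. For $u\neq0$ it is at least $H^3\min(1,u^2/H^2)\ge H$.

Otherwise, take a root satisfying (2) and set $\kappa(u)=F_0-(F_0-|u|)_+\cos\omega u$ with $F_0\ge H$. Then $\kappa(u)\ge\min(|u|,F_0)$, which handles $|u|\ge H$. For $0<|u|<H$,
$$\kappa(u)\ge(F_0-H)(1-\cos\omega u)\ge\tfrac12(F_0-H)(2H)^{-2C_1}.$$
This is at least $H$ for some $F_0=H^{O(1)}$.

In both cases, Lemma 5 and $A(1)=0$ bound $A\kappa$. It remains to take $F$ large enough. ∎

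## C Proof of Theorem 2

**Parameters.** Let $C_0\ge1$ be the constant in (6) below, which depends only on $a$. Set
$$\bar n=\lceil\log_2(E/\nu^2)\rceil,\qquad R=\lceil3000\,C_0^2\Lambda^2\bar n\rceil,\qquad L=(2R+1)\bar n.$$
Take $D,G,\Gamma$ from Lemma 1, and put $H=12GR^2L\Gamma$. The row length $N$ is chosen in Section C.4. All other size parameters are $\Xi^{O(1)}$ and do not depend on $N$.

### C.1 The Tables

We use three profiles in time: $\psi$ for the mask, $\gamma$ for the secret, and $\pi(u)=(R-|u|/R)_+$ for the function $f_0$. By Lemma 5, $A\pi=O(1/R)$. It is supported on $O(R^2)$ points, so $\sum_u(A\pi)(u)^2=O(1)$.

*Order at least 3.* Take $\kappa$ and $F$ from Lemma 6, and set
$$\psi(u)=\frac{\kappa(u)}G\min\{1,(2-|u|/F)_+\},\qquad\gamma(u)=(R-|u|)_+.$$
Both $\kappa-G\psi$ and $\gamma$ are 1-Lipschitz. Hence $G\|A\psi\|_\infty+\|A\gamma\|_\infty=O(1)$.

*Order 2.* Let $e^{\mathrm i\omega}$ be a double root. It is a root of unity, so some $\omega_0$ has $\sigma=\min_u|\cos(\omega u+\omega_0)|>0$. Set $F=\max(b,\lceil2H^3/\sigma\rceil)$ and
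$$\psi(u)=\frac{2H}{\sigma G}\,u\,\chi(u/H^2)\cos(\omega u+\omega_0),\qquad\gamma(u)=R\,\chi(u/R)\cos\omega u.$$
By Lemma 5, $GA\psi=O(1/H)$ and $A\gamma=O(1/R)$. Their supports have sizes $O(H^2)$ and $O(R)$, so
$$\sum_u\big(G^2(A\psi)(u)^2+(A\gamma)(u)^2\big)=O(1).\tag{4}$$

In both cases the profiles have the following properties.

* $\psi(0)=0$, $|\psi|\le F$, and $\psi(u)=0$ for $|u|\ge2F$.
* $|\psi(u)|\ge H/G$ for $0<|u|\le R$.
* $\gamma(0)=R$, $|\gamma|\le R$, and $\gamma(u)=0$ for $|u|\ge R$.

Put $W=HF^3$. For $-R\le u\le-1$, let $c_u=\lfloor W\gamma(u)/\psi(u)\rfloor$ and $\tilde\gamma(u)=c_u\psi(u)/W$. For other $u$, let $\tilde\gamma(u)=\gamma(u)$. Thus $|\tilde\gamma-\gamma|\le F/W$. Define
$$\operatorname{saw}(x)=\min\{x,H(W-x)\}/W\in[0,1],\qquad x\in\{0,\dots,W-1\}.$$
As a function on the cycle $\mathbb Z_W$, it changes by at most $H/W$ per step.

For every $k\in\mathbb Z$, independently draw a uniform leaf $S_k$ and a mask walk $(U_{k,u})_u$. On day $k+u$, the table belonging to day $k$ is
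$$w_k(u)=\psi(u)\operatorname{saw}(U_{k,u})+\tilde\gamma(u)1_{S_k},$$
with saw applied to each entry. Over $b$ steps, each entry of $\operatorname{saw}(U_{k,u})$ moves by at most $bH/W$. Therefore, in each entry,
$$(Aw_k)(u)=(A\psi)(u)\operatorname{saw}(U_{k,u})+(A\gamma)(u)1_{S_k}+O(F^{-2}).$$
Since $G\le F$, Lemma 1 gives
$$\sup_{\mathbb B}\|\nabla\Phi[(Aw_k)(u)]\|\le G|(A\psi)(u)|+5|(A\gamma)(u)|+O(1/F).\tag{5}$$

Split $\theta$ into $J=6F+1$ blocks of dimension $1+D$, ignoring any remaining coordinates. Write $\theta^{(k)}$ for block $k\bmod J$. On day $t$, the blocks correspond to the days $k$ with $|t-k|\le3F$.

Block $k$ will carry a function $\varphi_k(u;\cdot)$, where $u=t-k$. For $|u|\ge2F$ this function will depend on neither $k$ nor $u$. Since $F\ge b$, applying $A$ in $t$ is then the same as applying it in $u$ within each block. We next combine the blocks into functions $\rho_t$ satisfying
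$$\sup_\Theta\Big\|\nabla\rho_t-\sum_ia_i\nabla\rho_{t-i}\Big\|\le C_0.\tag{6}$$

### C.2 Convex Risks for Order at Least 3

Set
$$\varphi_k(u;y)=\kappa(u)\|y\|^2+\pi(u)f_0(y)+\Phi[w_k(u)](y),\qquad\rho_t(\theta)=\sum_{|t-k|\le3F}\varphi_k(t-k;\theta^{(k)}).$$

*Predictability.* The $\kappa$ terms contribute at most $2\|A\kappa\|_\infty$ to (6). The $\pi$ terms contribute $O(1)$, because the blocks are orthogonal and $\sum_u(A\pi)(u)^2=O(1)$. At most 25 blocks have norm above $1/5$. By Lemma 1(a) and (5), the table terms also contribute $O(1)$. This proves (6).

*Convexity.* For $u=0$, the block function is $Rf_{S_t}$. For $u\ne0$, we have $\|w_k(u)\|_\infty\le\kappa(u)/G+R+1$. So $\varphi_k(u;\cdot)$ is strongly convex with modulus at least
$$2\kappa(u)-\kappa(u)-G(R+1)\ge H/2.$$
Its gradient at $0$ has norm at most $10\pi(u)$, so its minimizer on $\mathbb B$ has norm at most $20\pi(u)/H$.

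The squared norms of all block minimizers therefore sum to at most $0.95^2+800R^4/H^2<1$. Together they form an interior minimizer of $\rho_t$ on $\Theta$. Thus $\rho_t$ is admissible for both (T) and (L).

*The cost of missing the leaf.* Put $y_t=\theta_t^{(t)}$. If $S_t\notin\mathcal L(y_t)$, Lemma 1(c) gives
$$\rho_t(\theta_t)-\min_\Theta\rho_t\ge\frac R{10\sqrt L},\qquad\|\nabla\rho_t(\theta_t)\|\ge\frac R{20\sqrt L}.\tag{7}$$
The second inequality follows from the first by convexity, since $\Theta$ has diameter 2.

### C.3 Non-Convex Risks for Order 2

Fix a smooth radial cutoff $\vartheta$ that equals 1 for $\|y\|\le0.97$ and 0 for $\|y\|\ge0.99$. On all of $\mathbb R^{1+D}$, set
$$\varphi_k(u;y)=\vartheta(y)\big(\pi(u)f_0(y)+\Phi[w_k(u)](y)\big)+K_0(\|y\|-0.96)_+^2.$$
The first term has gradient $O(GF)$. We can therefore choose $K_0=O(GF)$ so that the radial derivative of $\varphi_k(u;\cdot)$ is at least $R$ wherever $\|y\|\ge0.97$. Define
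$$\rho_t(\theta)=J^{-1/2}\sum_{|t-k|\le3F}\varphi_k\big(t-k;\sqrt J\,\theta^{(k)}\big).$$
Its gradient is the concatenation of the block gradients. Every block function has a minimizer of norm below $0.97$, so $\rho_t$ has a stationary point in $\Theta$.

*Predictability.* The $K_0$ terms are constant in time. Since $\Phi[w](0)=0$, the bound (5) also controls function values, so multiplying by $\vartheta$ costs only a constant factor. Sum the squares over the blocks. Then (4), (5), the bound on $A\pi$ and $J=O(F)$ give (6).

*The cost of missing the leaf.* Put $y_t=\sqrt J\,\theta_t^{(t)}$, and let $\mathcal L(y)$ be empty outside $\mathbb B$. If $\|y_t\|\ge0.97$, the gradient has norm at least $R$. On $\{\|y\|\le0.97\}$, the function $\varphi_t(0;\cdot)$ is convex, is at least $Rf_{S_t}$, and has the same minimum. So the gradient inequality in (7) again holds whenever $S_t\notin\mathcal L(y_t)$.

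### C.4 The Data Distributions

In either construction, $\rho_t=\sum_{e=1}^Q\alpha_{t,e}\Psi_e$ for $Q=J(L\Gamma N+2)$ fixed functions $\Psi_e$. Each block has one function per table entry and two more. By Lemma 1(a), there is $G'=\Xi^{O(1)}$, with $G'\geq1$ and independent of $N$, such that
$$\|\alpha_t\|_\infty\le G',\qquad\Big\|\sum_ex_e\Psi_e\Big\|_*\le G'\|x\|_\infty\quad\text{for all }x\in\mathbb R^Q.$$
We choose $G'$ so that the first bound holds for all tables with entries in $[-3F,3F]$.

Put $\beta=G'^2\nu$, and let $N$ be the largest power of two not exceeding $E/(12JL\Gamma\beta^2\bar n)$. If the constant $C$ in the theorem is large enough, its hypotheses give $\beta\le1$ and
$$\Gamma\le N\le2^{\bar n},\qquad N\ge\frac E{\nu^2\,\Xi^{O(1)}}\ge2(24GRL\Gamma W)^2(B+L).\tag{8}$$
They also give $d\ge J(1+D)$. Moreover, $\log_2(2/\beta^2)\le\min(E,\bar n)$, so Lemma 4 applies.

Define
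$$\ell(\theta,z)=1+\frac1{G'}\sum_e\xi_e(z)\Psi_e(\theta).$$
This loss is regular. Let $P_t$ be the distribution from Lemma 4 under which $\xi$ has mean $G'\nu\alpha_t/C_0$. Then $r_t=1+\nu\rho_t/C_0$. By (6), every realization of the stream is $\nu$-predictable. Note that $P_t$ depends only on $t$ and the current tables $w_k(t-k)$.

### C.5 The Learner Misses the Leaf

Fix $k\ge1$, and condition on the leaves and walks of all other days. The distributions before day $k-R$ do not depend on $S_k$. We claim that, with probability at least $3/4$,
$$w_k(u)=\psi(u)\operatorname{saw}(U_{k,u}+c_u1_{S_k})\qquad\text{for all }-R\le u\le-1.\tag{9}$$

The identity is trivial outside the support of $1_{S_k}$. At an entry in the support with mask value $x$, it holds if both $x$ and $x+c_u$ lie in $[0,WH/(H+1)]$, where saw is linear. This fails with probability at most $|c_u|/W+1/H\le3GR/H$. A union bound over the $RL\Gamma$ pairs of a day and an entry proves the claim.

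Consider the run in which the learner is instead given the tables on the right side of (9). On day $k-1$, let it output a uniformly random member of $\mathcal L(y_k)$, or an arbitrary leaf if the list is empty. This is a process of the kind in Lemma 3, with states of at most $B+L$ bits. If some of these days precede day 1, the process ignores them.

The list has at most $G$ members. By Lemma 3 and (8), in this run
$$\Pr\big(S_k\in\mathcal L(y_k)\big)\le G\Big(\frac1N+3RL\Gamma W\sqrt{\frac{2(B+L)}N}\Big)\le\frac14.$$
The two runs coincide when (9) holds. In the true run, therefore, $S_k\notin\mathcal L(y_k)$ with probability at least $1/2$.

Our choice of $R$ gives $R/\sqrt L\ge\sqrt{R/(3\bar n)}\ge31C_0\Lambda$. By (7), on every day $k\ge1$,
$$\mathbb E\|\nabla r_k(\theta_k)\|^2\ge\frac12\Big(\frac{31\Lambda\nu}{20}\Big)^2\ge1.2\,\Lambda^2\nu^2.$$
When the order is at least 3, we also have
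$$\mathbb E\Big[r_k(\theta_k)-\min_\Theta r_k\Big]\ge1.5\,\Lambda\nu.$$
These expectations include the random choice of the stream. The daily errors are bounded, so the reverse Fatou lemma yields a fixed stream on which the learner's error exceeds $\Lambda\nu$. ∎
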